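# A sharp threshold for verifying stationarity in hybrid weakly convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of checking whether a given point is approximately stationary for a hybrid weakly convex composite problem. Regularized and Moreau stationarity can be checked within any factor $1+\gamma$ at a dimension-free cost. Both are surrogates for proximity to a point with a small subgradient, and we show that checking this property has a sharp, explicit threshold. For convex functions the threshold is the factor $\sqrt2$. Above it, a dimension-free number of oracle calls suffices. Below it, exponentially many are necessary, and the problem is NP-hard even for an explicit maximum of affine functions. For weakly convex functions the threshold is reached by a new minimax test and, in general, not by the gradient of a Moreau envelope.

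## 1 Introduction

Consider the composite problem
$$\min\{\phi(u):=f(u)+h(u):u\in\mathbb R^n\},\tag{1}$$
where $f,h$ are proper and lower semi-continuous, $h$ and $f+\frac m2\|\cdot\|^2$ are convex for some $m\ge0$, and $\operatorname{dom}h\subset\operatorname{dom}f$. The function $h$ is known. An oracle returns $f(u)$ and $f'(u)\in\partial f(u)$, subject to the hybrid condition
$$\|f'(u)-f'(v)\|\le 2M+L\|u-v\|\qquad\forall u,v\in\operatorname{dom}h .$$

Liang, Monteiro and Zhang [11] compare three notions of approximate stationarity for (1). A point is *directional stationary* if it lies within distance $\delta$ of a point having a subgradient of norm at most $\varepsilon$. This notion, also known as near-approximate stationarity, depends only on $\phi$. The *Moreau* and *regularized* notions are surrogates that imply it. The proximal bundle framework (PBF) of [11] uses the regularized notion because its own iterates come with certificates for it.

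We ask which of these notions can be verified at an *arbitrary* given point, and with how much loss. In other words, how good can a stopping test be if it must recognize every stationary point?

*Literature review.* Most of the theory concerns finding stationary points. A point with Moreau gradient at most $\rho$ can be found in $\mathcal O(\rho^{-4})$ oracle calls [5, 6, 11, 12], and this order is optimal [10]. Finding directional stationary points is intractable for general Lipschitz functions [8], and also when $m$ may grow with the number of calls [16]. The certificates in [11, 12, 13] are generated by a method for its own iterates.

The closest work on testing is by Tian and So [17]. They prove hardness of stationarity testing for nonconvex piecewise affine functions, and give a test that detects a nearby stationary point within an instance-dependent radius. For problem (1), the conversions in [11, Proposition 2.6] yield a test that loses a factor $5$ when $m=0$, and a factor $7+4\sqrt3\approx13.9$ when $\varepsilon=m\delta$. We know of no earlier hardness result for convex functions and no earlier determination of the optimal loss.

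*Main contribution.* The following table gives the cost of a test whose tolerances may be off by a factor $c=1+\gamma$.

| Notion | Oracle calls |
|---|---|
| Regularized | order $\gamma^{-1}$, up to logarithms |
| Moreau | order $\gamma^{-2}$ |
| Directional, $c>c^*$ | independent of $n$ |
| Directional, $c<c^*$ | exponential in $n$; NP-hard for explicit functions |

The first two rows follow from fairly standard arguments. The last two are the main result. We find the threshold for every $m$ and for separate losses in the two tolerances. In particular, $c^*=\sqrt2$ when $m=0$, and $c^*=3\sqrt3/2\approx2.6$ when $\varepsilon=m\delta$.

Regularized stationarity explains the threshold. The Brøndsted–Rockafellar principle [4] turns an approximate subgradient into a nearby exact one. We show that it can also be turned into an exact subgradient of an indistinguishable function, at a point displaced in a hidden direction. The optimal test searches for such approximate subgradients, and this search is a convex problem.

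*Organization of the paper.* Section 2 defines tests and treats the two surrogates. Section 3 presents the threshold, the minimax test and the main theorems. Sections 4 and 5 prove these theorems, and Section 6 offers closing remarks. Appendix A proves the results of Section 2.

## 2 Background and Related Tests

This section has three subsections. The first fixes notation, the second defines the stationarity notions and their tests, and the third examines what the Moreau gradient reveals about directional stationarity.

### 2.1 Basic definitions and notation

After a translation, **the point to be tested is the origin**, and $0\in\operatorname{dom}h$. Let $B_r$ be the closed Euclidean ball of radius $r$ about the origin. Write $g_m(\cdot;z):=g+\frac m2\|\cdot-z\|^2$ and $\psi:=\phi_m(\cdot;0)$, which is convex. The symbols $\partial$ and $\partial_e$ denote the Fréchet subdifferential and the convex $e$-subdifferential.

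Let $\ell(u;z):=f_m(z;0)+\langle f'(z)+mz,u-z\rangle$. The hybrid condition gives [11, Subsection 3.1]
$$0\le f_m(u;0)-\ell(u;z)\le 2M\|u-z\|+\tfrac{L+m}2\|u-z\|^2\qquad\forall u,z\in\operatorname{dom}h.\tag{2}$$

For $\lambda>0$, set $\hat M^\lambda(z):=\min_u\{\phi_m(u;z)+\frac1{2\lambda}\|u-z\|^2\}$, and let $\hat x^\lambda$ be the minimizer for $z=0$. Then
$$\nabla\hat M^\lambda(0)=-(m+1/\lambda)\hat x^\lambda\in\partial\phi(\hat x^\lambda).$$

We do not require $\phi$ to be bounded below. Every hard instance below can be given this property by restricting it to a sufficiently large ball.

### 2.2 Stationarity notions and their tests

Following [11], the origin is called:

- *$(\varepsilon,\delta)$-directional stationary* if some $y\in B_\delta\cap\operatorname{dom}h$ satisfies $\phi'(y;d)\ge-\varepsilon\|d\|$ for all $d$, or equivalently $\operatorname{dist}(0,\partial\phi(y))\le\varepsilon$ [11, Proposition 2.7];
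- *$(\rho;\lambda)$-Moreau stationary* if $\|\nabla\hat M^\lambda(0)\|\le\rho$;
- *$(\bar\eta,\bar\varepsilon;m)$-regularized stationary* if $w\in\partial_e\psi(0)$ for some *residual pair* $(w,e)$ with $\|w\|\le\bar\eta$ and $e\le\bar\varepsilon$.

A *test* for one of these notions is given $h,m,M,L$, inner tolerances, larger outer tolerances, and access to the oracle. It must accept if the origin is stationary for the inner tolerances. It must reject if the origin is not stationary for the outer ones. A randomized test must do each with probability at least $2/3$.

The next result, proved in Appendix A, compares the two surrogates.

**Proposition 2.1.** *Let $m>0$, $0<\gamma\le1/4$ and $0<\rho\le M/6$. Consider instances of arbitrary dimension in which $h$ is an indicator function and $\|f'\|\le M$. Let the outer tolerances be $1+\gamma$ times the inner ones. The optimal worst-case number of oracle calls of a deterministic test is:*

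*a) $\Theta(M^2/(\gamma^2\rho^2))$ for $(\rho;1/m)$-Moreau stationarity;*

*b) $\Omega(M^2/(\gamma\rho^2))$ and $\mathcal O(M^2\log^2(1/\gamma)/(\gamma\rho^2))$ for $(\bar\eta,\bar\varepsilon;m)$-regularized stationarity, where $2m\bar\varepsilon\le\bar\eta^2$ and $\rho=\bar\eta+\sqrt{2m\bar\varepsilon}$.*

For a constant loss, the two surrogates are thus equally costly at an arbitrary point. The regularized one becomes cheaper as $\gamma\to0$.

### 2.3 Tests based on the Moreau gradient

The usual way to check directional stationarity is through $\nabla\hat M^\lambda(0)$. The following result, also proved in Appendix A, gives one guarantee for this approach and one limitation.

**Proposition 2.2.** *For every $\lambda>0$, the following statements hold:*

*a) if $m=0$ and the origin is $(\varepsilon,\delta)$-directional stationary, then $\|\hat x^\lambda\|^2\le\delta^2+\lambda^2\varepsilon^2$;*

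*b) if $\varepsilon<E<\varepsilon+2m\delta$, then there are two $m$-weakly convex functions on $\mathbb R$ with the same $\nabla\hat M^\lambda(0)$, such that the origin is $(\varepsilon,\delta)$-directional stationary for the first, while the second has no subgradient of norm at most $E$ anywhere.*

## 3 The Minimax Test and Its Optimality

This section has three subsections. The first defines the threshold, the second states the test and the main theorems, and the third evaluates the threshold in two cases.

### 3.1 Problem description and the threshold

From now on, tests concern directional stationarity, with inner tolerances $(\varepsilon,\delta)$ and outer tolerances $(E,D)$ satisfying $0<\varepsilon<E$ and $0<\delta<D$. For $r\ge0$ and $0\le s\le\delta$, let
$$P(r,s):=\frac m2r^2+m(\delta^2-s^2)+\varepsilon\sqrt{r^2+\delta^2-s^2}.$$
Define the threshold and the margin by
$$E^*:=\sup_{0\le s<\delta}\ \inf_{0<r\le D-s}\frac{P(r,s)}r,\qquad
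\Delta=\Delta(E,D):=\min_{0\le s\le\delta}\ \max_{0\le r\le D-s}\{Er-P(r,s)\}.\tag{3}$$
The inner maximum is continuous in $(s,E,D)$, so $\Delta$ is continuous in $(E,D)$.

**Lemma 3.1.** *If $E>E^*$ then $\Delta>0$, and if $E<E^*$ then $\Delta<0$.*

*Proof.* Let $E>E^*$. The inner maximum in (3) is positive for $s<\delta$ by the definition of $E^*$. It is also positive for $s=\delta$, since $Er-P(r,\delta)=(E-\varepsilon)r-mr^2/2$.

Let $E<E^*$. Then some $s<\delta$ satisfies $Er<P(r,s)$ for all $r\in(0,D-s]$. This also holds at $r=0$, so the inner maximum is negative. ∎

### 3.2 The minimax test

For $a\in B_\delta\cap\operatorname{dom}h$ and $u\in B_D\cap\operatorname{dom}h$, define
$$K(a,u):=\phi(a)-\phi(u)-P(\|u-a\|,\|a\|),\qquad V:=\min_a\max_uK(a,u).\tag{4}$$
Both extrema are attained, by semi-continuity and compactness of the balls. Expanding the squares gives
$$K(a,u)=\psi(a)-\psi(u)+C(a,u),\qquad
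C(a,u):=m\langle a,u\rangle-m\delta^2-\varepsilon\sqrt{\|u\|^2-2\langle a,u\rangle+\delta^2}.\tag{5}$$

The following minimax test (MT) estimates $V$. It assumes that $\Delta>0$.

---

**MT**

0. Set $a_0=u_0=0$, $\tau=\Delta/3$, $\omega=\varepsilon+m\delta$, $\bar M=2M+\omega$, and
$$\lambda=\Big[2(L+m)+\frac{3\bar M^2}\tau\Big]^{-1},\qquad N=\Big\lceil\frac{3D^2}{2\lambda\tau}+\frac{9\omega D}\tau\Big\rceil .$$

1. For $j=1,\dots,N$, compute
$$u_j=\operatorname*{argmin}_{u\in B_D}\Big\{\ell(u;u_{j-1})+h(u)-C(a_{j-1},u)+\tfrac1{2\lambda}\|u-u_{j-1}\|^2\Big\},$$
$$a_j=\operatorname*{argmin}_{a\in B_\delta}\Big\{\ell(a;a_{j-1})+h(a)+C(a,u_j)+\tfrac1{2\lambda}\|a-a_{j-1}\|^2\Big\}.$$

2. Accept if $T:=\frac1N\sum_{j=1}^NK(a_j,u_j)\le\Delta/2$, and reject otherwise.

---

Two remarks explain the construction. First, the square root in (5) is the distance in $\mathbb R^{n+1}$ from $(u,0)$ to $(a,\sqrt{\delta^2-\|a\|^2})$. Thus $a$ represents the visible part of a point whose remaining length lies in an unseen direction. Second, this distance is convex in $u$ and *concave* in $a$. Hence (4) is a convex-concave problem, and both subproblems in step 1 are strongly convex.

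**Theorem 3.2 (Main Theorem).** *The following statements hold:*

*a) if $E>E^*$, then MT is a correct deterministic test in every dimension, and its number of oracle calls is*
$$\mathcal O\Big(1+\frac{(M+\varepsilon+m\delta)^2D^2}{\Delta^2}+\frac{(L+m)D^2}\Delta\Big);$$

*b) if $E<E^*$ and $M\ge2E+3mD$, then for any $L\ge0$ and $n\ge2$, every randomized test in $\mathbb R^n$ needs in the worst case at least*
$$\frac13\exp\Big(\frac{(n-1)\Delta^2}{2(\varepsilon+m\delta)^2D^2}\Big)$$
*oracle calls.*

When the ratios $E/\varepsilon$, $D/\delta$ and $m\delta/\varepsilon$ are fixed, $\Delta$ is a constant multiple of $\varepsilon\delta$. The two bounds then become $\mathcal O(1+M^2/\varepsilon^2+L\delta/\varepsilon)$ and $e^{\Omega(n)}$.

The hardness persists when the function is given explicitly.

**Theorem 3.3.** *Fix a rational $m\ge0$ and tolerances with $E<E^*$. Let $h=0$, and let $f$ be given as a maximum of finitely many $m$-weakly convex quadratics with rational coefficients. Then the testing problem is NP-hard. If $m=0$, it is NP-hard already when all the pieces are affine.*

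### 3.3 Special cases

**Corollary 3.4.** *The following statements hold:*

*a) if $m=0$, then $E^*=\varepsilon D/\sqrt{D^2-\delta^2}$, so the threshold is the circle*
$$(\varepsilon/E)^2+(\delta/D)^2=1;$$

*b) if $\varepsilon=m\delta$, then $E^*\ge\frac{3\sqrt3}2\varepsilon$, with equality when $D\ge2\delta$;*

*c) for an explicit maximum of rational affine functions, testing with inner tolerances $(1,1)$ and outer tolerances $(c,c)$ takes polynomial time if $c\ge\sqrt2$, and is NP-hard for every fixed $c\in(1,\sqrt2)$.*

*Proof.* a) The infimum in (3) is attained at $r=D-s$. The maximum of $(\delta^2-s^2)/(D-s)^2$ is $\delta^2/(D^2-\delta^2)$, attained at $s=\delta^2/D$.

b) Rescale so that $m=\delta=\varepsilon=1$. The convex function $P(r,0)/r=r/2+1/r+\sqrt{1+r^{-2}}$ has minimum $3\sqrt3/2$ at $r=\sqrt3$, which gives the inequality. For any $s<1$, let $\alpha=\sqrt{1-s^2}$. The choice $r=\sqrt3\alpha$ satisfies $r\le2-s$ and gives $P(r,s)/r=(5\alpha+4)/(2\sqrt3)\le3\sqrt3/2$.

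c) Hardness follows from a) and Theorem 3.3. For $c\ge\sqrt2$, compute $\hat x^1$ exactly by convex quadratic programming [9], and accept if $\|\hat x^1\|^2\le2$. This is correct by Proposition 2.2(a) and the inclusion $-\hat x^1\in\partial\phi(\hat x^1)$. ∎

When $\varepsilon=m\delta$, Proposition 2.2(b) shows that a test using only one Moreau gradient loses a factor of at least $3$. MT works for every factor above $3\sqrt3/2$.

## 4 Proof of Theorem 3.2

This section has three subsections. The first shows that $V$ separates the two cases, and the second shows that MT estimates $V$. The third shows that a negative value of $V$ allows a stationary point to be hidden.

### 4.1 Separating the two cases

The second part of the next result uses the argument behind Ekeland's principle [7].

**Lemma 4.1.** *The following statements hold:*

*a) if the origin is $(\varepsilon,\delta)$-directional stationary, then $V\le0$;*

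*b) if the origin is not $(E,D)$-directional stationary, then $V\ge\Delta$.*

*Proof.* a) Let $y\in B_\delta$ have a subgradient of norm at most $\varepsilon$. Weak convexity gives, for every $u$,
$$\phi(y)-\phi(u)\le\varepsilon\|u-y\|+\tfrac m2\|u-y\|^2\le P(\|u-y\|,\|y\|).$$
Hence $K(y,\cdot)\le0$.

b) Fix $a\in B_\delta\cap\operatorname{dom}h$ and $0\le r\le D-\|a\|$. Let $u$ minimize $\phi+E\|\cdot-a\|$ over $a+B_r\subset B_D$. If $\|u-a\|<r$, then $\phi'(u;d)\ge-E\|d\|$ for all $d$, contrary to the hypothesis.

Therefore $\|u-a\|=r$ and $\phi(u)+Er\le\phi(a)$, so that $K(a,u)\ge Er-P(r,\|a\|)$. Maximizing over $r$ and minimizing over $a$ gives $V\ge\Delta$. ∎

### 4.2 Estimating the minimax value

The square root in (5) is concave in $a$, being the root of a nonnegative affine function. As a function of $u$, it is a distance to a fixed point, hence convex and $1$-Lipschitz. Thus $C(\cdot,u)$ is convex on $B_\delta$, while $C(a,\cdot)$ is concave and $\omega$-Lipschitz.

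We begin with the usual estimate for a proximal subgradient step.

**Lemma 4.2.** *Let $p$ be continuous and convex on $B\in\{B_\delta,B_D\}$, and let $z,z^-\in B\cap\operatorname{dom}h$. If $z^+$ minimizes $\ell(\cdot;z^-)+h+p+\frac1{2\lambda}\|\cdot-z^-\|^2$ over $B$, then*
$$(\psi+p)(z^+)-(\psi+p)(z)+\omega\|z^+-z^-\|\le\frac{\|z-z^-\|^2-\|z-z^+\|^2}{2\lambda}+\lambda\bar M^2 .$$

*Proof.* Let $r=\|z^+-z^-\|$. By strong convexity of the subproblem and both inequalities in (2), the left side is at most the fraction on the right plus
$$\bar Mr+\frac{L+m}2r^2-\frac{r^2}{2\lambda}\le\bar Mr-\frac{r^2}{4\lambda}\le\lambda\bar M^2.\qquad∎$$

**Proposition 4.3.** *The quantity computed by MT satisfies $|T-V|\le\tau$.*

*Proof.* Let $a$ attain the minimum in (4). Apply Lemma 4.2 to the step defining $a_j$, with $p=C(\cdot,u_j)$, and average over $j$. This gives
$$T\le\frac1N\sum_{j=1}^NK(a,u_j)+\frac{\delta^2}{2\lambda N}+\lambda\bar M^2\le V+\tau .$$

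For the reverse inequality, let $\bar a=\frac1N\sum_{j=1}^Na_j$ and choose $u$ with $K(\bar a,u)\ge V$. Put $e_j:=C(a_j,u)-C(a_j,u_j)$. Apply Lemma 4.2 to the step defining $u_j$, with $p=-C(a_{j-1},\cdot)$. Since $p$ is $\omega$-Lipschitz,
$$\psi(u_j)-\psi(u)+e_{j-1}\le\frac{\|u-u_{j-1}\|^2-\|u-u_j\|^2}{2\lambda}+\lambda\bar M^2 .$$
By (5), $K(a_j,u)-K(a_j,u_j)=\psi(u_j)-\psi(u)+e_j$. Moreover, $e_N-e_0\le3\omega D$. Averaging and using the convexity of $K(\cdot,u)$, we obtain
$$V-T\le\frac1N\sum_{j=1}^N\big[K(a_j,u)-K(a_j,u_j)\big]\le\frac{D^2}{2\lambda N}+\lambda\bar M^2+\frac{3\omega D}N\le\tau.\qquad∎$$

**Proof of Theorem 3.2(a).** We have $\Delta>0$ by Lemma 3.1. Lemma 4.1 and Proposition 4.3 give $T\le\Delta/3$ when the test must accept, and $T\ge2\Delta/3$ when it must reject. MT makes at most $2N+1$ oracle calls, which is the stated bound. ∎

### 4.3 Hiding a stationary point

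In the next two results, $h$ is the indicator function of a closed convex set $X\subset B_D$, and $V=-\kappa<0$. The first one extracts an approximate subgradient from the minimax problem.

**Lemma 4.4.** *There are $a\in X$, $w\in\mathbb R^n$ and $\alpha,\beta>0$ with $\|a\|^2+\alpha^2=\delta^2$ and $\|w\|^2+\beta^2=\varepsilon^2$ such that*
$$\chi(u):=f(a)+\langle w,u-a\rangle-\tfrac m2\|u-a\|^2-f(u)-\alpha(\beta+m\alpha)\le-\kappa\qquad\forall u\in X.\tag{6}$$

*Proof.* Let $a$ attain the minimum in (4), and set $\alpha=\sqrt{\delta^2-\|a\|^2}$. Since $K(a,a)=-m\alpha^2-\varepsilon\alpha\le-\kappa$, we have $\alpha>0$. Hence $d(u):=\sqrt{\|u-a\|^2+\alpha^2}$ is differentiable.

Let $\bar u$ maximize
$$K(a,u)=f(a)-f_m(u;a)-m\alpha^2-\varepsilon d(u)$$
over $X$, and set $(w,\beta):=\varepsilon(a-\bar u,\alpha)/d(\bar u)$. The linearization of $\varepsilon d$ at $\bar u$ is $\alpha\beta-\langle w,u-a\rangle$. Substituting it for $\varepsilon d$ turns $K(a,\cdot)$ into $\chi$.

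The function $\chi$ is concave and has the same value and directional derivatives at $\bar u$ as $K(a,\cdot)$. Thus $\bar u$ also maximizes $\chi$ over $X$, and the maximum is $-\kappa$. ∎

Inequality (6) says that $w\in\partial_e[\phi_m(\cdot;a)](a)$ with $e=\alpha(\beta+m\alpha)-\kappa$. It is therefore a regularized stationarity certificate at $a$.

Now add $k$ variables by setting
$$\tilde f(u,z):=f(u)-\tfrac m2\|z\|^2,\qquad\tilde X:=X\times\{z\in\mathbb R^k:\|z\|\le D\}.$$
Concealing a random direction in high dimension is a classical device [8, 14]. Lemma 4.4 supplies the object to conceal.

**Proposition 4.5.** *There is a random $m$-weakly convex quadratic $q$ such that:*

*a) the origin is always $(\varepsilon,\delta)$-directional stationary for $\max\{\tilde f,q\}$ on $\tilde X$;*

*b) at each fixed point of $\tilde X$, the probability that $q\ge\tilde f$ is at most $\exp\big(-k\kappa^2/[2(\varepsilon+m\delta)^2D^2]\big)$.*

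*Proof.* Draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$. Put $y=(a,\alpha v)$, $g=(w,\beta v)$ and
$$q:=\tilde f(y)+\langle g,\cdot-y\rangle-\tfrac m2\|\cdot-y\|^2 .$$

a) The smooth minorant $q$ touches $\max\{\tilde f,q\}$ at $y\in\tilde X$, so $g$ is a subgradient there. Moreover, $\|y\|=\delta$ and $\|g\|=\varepsilon$.

b) Expanding the squares gives
$$q(u,z)-\tilde f(u,z)=\chi(u)+(\beta+m\alpha)\langle v,z\rangle .$$
By (6), this is nonnegative only if $\langle v,z\rangle\ge\kappa/(\varepsilon+m\delta)$. Hoeffding's inequality and $\|z\|\le D$ give the bound. ∎

**Proof of Theorem 3.2(b).** By Lemma 3.1 and continuity, $\Delta(E',D')<0$ for all $E'>E$ and $D'>D$ close enough to $E$ and $D$. Consider the one-dimensional instance
$$f(t)=-E't,\qquad X=[-D',D'],\tag{7}$$
and use $D'$ in place of $D$ in (4). For $s\in[0,\delta]$, we have $K(s,s+r)=E'r-P(|r|,s)$. Negative values of $r$ give less than $r=0$, so $V\le\Delta(E',D')<0$.

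Apply Proposition 4.5 with $k=n-1$, and let $\pi$ be the probability bound in its part b). On $\tilde X$,
$$\|\nabla\tilde f\|\le E'+mD',\qquad\|\nabla q\|\le\varepsilon+m(\sqrt2D'+\delta).$$
Both bounds are at most $M$ when $(E',D')$ is close to $(E,D)$. Hence $\tilde f$ and $\max\{\tilde f,q\}$ are admissible.

A test must reject $\tilde f$, because $B_D$ lies in the interior of $\tilde X$ and $\|\nabla\tilde f\|\ge E'>E$. It must accept $\max\{\tilde f,q\}$.

Suppose that the test makes at most $J$ calls, and fix its random choices. Its queries on $\tilde f$ are independent of $q$. With probability at least $1-J\pi$, we have $q<\tilde f$ at all of them, and then the runs on the two functions coincide. It follows that $2/3-J\pi\le1/3$, that is, $J\ge1/(3\pi)$. Since $\kappa\ge|\Delta(E',D')|$, letting $(E',D')\to(E,D)$ finishes the proof. ∎

## 5 Proof of Theorem 3.3

This section replaces the random direction by one that is computationally hard to find. We use the following consequence of the PCP and parallel repetition theorems [1, 15].

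> For every $\nu>0$ there is a finite set $\Sigma$ for which the following *Label Cover* problem is NP-hard. The input is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint. One must distinguish instances in which some labeling satisfies every edge from those in which no labeling satisfies more than a fraction $\nu$ of the edges.

By repeating all edges equally often, we may assume that their number $k$ is a perfect square. The next lemma is a version of the known hardness of maximizing a quadratic or a norm over a polytope [2, 3].

**Lemma 5.1.** *One can construct in polynomial time a matrix $A$ with entries in $\{0,\pm1\}$ such that:*

*a) if every edge can be satisfied, then some $k$ columns of $A$ sum to zero;*

*b) if at most a fraction $\nu$ can be satisfied, then every probability vector $\xi$ with $A\xi=0$ satisfies $k\|\xi\|^2\le\nu$.*

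*Proof.* Let $\xi$ have one block $\xi_e\in\mathbb R^\Sigma$ for each edge, and let $\pi_e\xi_e$ denote its push-forward under $\pi_e$. The equations $A\xi=0$ state that:

- all blocks have the same sum;
- $\xi_e=\xi_{e'}$ whenever $e,e'$ share their left endpoint;
- $\pi_e\xi_e=\pi_{e'}\xi_{e'}$ whenever $e,e'$ share their right endpoint.

a) Take a satisfying labeling, and select in each block the label of the left endpoint.

b) The equations assign well-defined distributions $k\xi_e$ and $\pi_e(k\xi_e)$ to the endpoints of $e$. Label the vertices independently from these distributions. Edge $e$ is satisfied with probability $\|\pi_e(k\xi_e)\|^2\ge k^2\|\xi_e\|^2$. Averaging over the edges gives $\nu\ge k\|\xi\|^2$. ∎

**Proof of Theorem 3.3.** Apply Lemma 4.4 to (7), with $E'$ rational. After a small perturbation and a reduction of $\kappa$, we obtain rationals $a,w$ and $\alpha,\beta,\kappa>0$ with $a^2+\alpha^2\le\delta^2$ and $w^2+\beta^2\le\varepsilon^2$ such that, for $b:=\beta+m\alpha$,
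$$\chi(t)=(E'+w)(t-a)-\tfrac m2(t-a)^2-\alpha b\le-\kappa\qquad\forall\,|t|\le D .$$
Fix $\nu<\kappa^2/(bD)^2$, and put $\theta_0:=(E'-E)/(1+\max_{|t|\le D}|\chi'(t)|)$. These constants do not depend on the input.

Let $A$ be the matrix of Lemma 5.1, with $p$ rows and columns $A_i$. The integer $S:=\lceil1+E/\theta_0\rceil\,(p+1)!$ has polynomially many bits. Define
$$f(t,z,y):=-E't-\tfrac m2\|z\|^2+\max\Big\{0,\ \max_i\big[\chi(t)+b\sqrt k\,z_i+S\langle A_i,y\rangle\big]\Big\}.\tag{8}$$
This function has the form required by the theorem. Its subdifferential at a point is the convex hull of the gradients of the active pieces.

*Suppose that every edge can be satisfied.* Let $I$ index the columns in Lemma 5.1(a), and let $v=\mathbf 1_I/\sqrt k$. At the point $(a,\alpha v,0)\in B_\delta$, the brackets in (8) vanish for $i\in I$ and are negative otherwise. The gradients of the pieces in $I$ have average
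$$\big(-E'+\chi'(a),\ -m\alpha v+bv,\ 0\big)=(w,\beta v,0).$$
Its norm is at most $\varepsilon$, so the origin is $(\varepsilon,\delta)$-directional stationary.

*Suppose that at most a fraction $\nu$ can be satisfied.* Assume for contradiction that some $(t,z,y)\in B_D$ has a subgradient of norm at most $E$. Let $\theta$ be the total weight that this subgradient gives to the pieces indexed by $i$. Its $t$-component is $-E'+\theta\chi'(t)$, so $\theta\ge\theta_0$. Its $y$-component is $\theta SA\xi$, where $\xi$ is a probability vector supported on the set $I$ of active indices. Hence
$$\|A\xi\|\le\frac E{\theta_0S}<\frac1{(p+1)!}.\tag{9}$$

We claim that $A\xi'=0$ for some probability vector $\xi'$ supported on $I$. Otherwise, by separation, the system $\langle A_i,d\rangle\ge1$, $i\in I$, is feasible. Cramer's rule then gives a solution with $\|d\|_\infty\le p!$, and hence with $\|d\|\le(p+1)!$. The inequality $\langle A\xi,d\rangle\ge1$ contradicts (9), which proves the claim.

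The active brackets in (8) are nonnegative. Averaging them with weights $\xi'$ and using Lemma 5.1(b), we get
$$0\le\chi(t)+b\sqrt k\langle\xi',z\rangle\le-\kappa+b\sqrt\nu\,D<0 .$$
This contradiction shows that the origin is not $(E,D)$-directional stationary. ∎

## 6 Concluding Remarks

We close with three comments on the scope of the results.

First, the lower bounds do not conflict with the stopping rule of PBF. That rule accepts only stationary points, but it need not accept all of them. The threshold arises when both properties are required.

Second, $V$ describes individual instances as well as the worst case. When $V>0$, Lemma 4.1(a) rules out $(\varepsilon,\delta)$-directional stationarity. When $V<0$, every instance covered by Proposition 4.5 becomes indistinguishable from stationary ones once enough variables are added.

Third, several refinements remain open. Theorem 3.2 does not treat the boundary case $E=E^*$, and its lower bound assumes $M\ge2E+3mD$. Smaller values of both $M$ and $L$ may allow a lower threshold. Also, the coefficient $S$ in (8) is exponentially large, so Theorem 3.3 does not establish strong NP-hardness.

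## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[2] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Program.*, 69, 1995.

[3] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 28, 2002.

[4] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.*, 16, 1965.

[5] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.

[6] D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*, 29, 2019.

[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

[8] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.*, 23, 2022.

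[9] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20, 1980.

[10] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[11] J. Liang, R. D. C. Monteiro, and H. Zhang. Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896, 2023; revision of October 2026.

[12] F.-Y. Liao and Y. Zheng. A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804, 2025.

[13] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

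[16] L. Tian and A. M.-C. So. On the hardness of computing near-approximate stationary points of Clarke regular nonsmooth nonconvex problems and certain DC programs. ICML workshop paper, 2021.

[17] L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. *SODA*, 2025.

## Appendix A. Proofs of the Results in Section 2

This appendix proves the upper and lower bounds of Proposition 2.1, and then Proposition 2.2.

**Proof of the upper bounds in Proposition 2.1.** Fix $\lambda,\tau>0$, and perform null iterations of PBF with prox-center $0$. Iteration $j$ uses one oracle call. It produces a convex function $\Gamma_j\le\psi$, the minimizer $x_j$ and minimum $\theta_j$ of $\Gamma_j+\frac1{2\lambda}\|\cdot\|^2$, a best point $y_j$, and the gap $t_j=\psi(y_j)+\frac1{2\lambda}\|y_j\|^2-\theta_j$.

By [11, Lemmas 4.3 and C.1], we have $t_j\le\tau$ within
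$$4+4\lambda m+\frac{16\lambda M^2}\tau+(8\lambda m+3)\log^+\frac{(4\lambda m+1)t_1}{8\lambda M^2}$$
iterations. Since $x_1$ is the projection of $-\lambda f'(0)$ onto $\operatorname{dom}h$, we have $\|x_1\|\le\lambda M$. Then (2) gives $t_1\le\lambda M^2(2+\lambda m/2)$. A run therefore costs
$$\mathcal O\big(\lambda M^2/\tau+(1+\lambda m)\log(2+\lambda m)\big).\tag{10}$$

a) Take $\lambda=1/m$ and $\tau=\gamma^2\rho^2/(32m)$. Strong convexity gives $\frac m2\|y_j-\hat x^\lambda\|^2\le\tau$. Hence $2m\|y_j\|$ is within $\gamma\rho/2$ of $\|\nabla\hat M^\lambda(0)\|$. Accept if it is at most $(1+\gamma/2)\rho$. The cost follows from (10).

b) A run yields the residual pair $w=-x_j/\lambda$, $e=\phi(0)-\Gamma_j(x_j)+\langle w,x_j\rangle$, and
$$e+\tfrac\lambda2\|w\|^2=\phi(0)-\theta_j\le\phi(0)-\hat M^\lambda(0)+\tau .$$
If the origin is $(\bar\eta,\bar\varepsilon;m)$-regularized stationary, then $\phi(0)-\hat M^\lambda(0)\le\bar\varepsilon+\lambda\bar\eta^2/2$.

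For $s\in[\gamma/4,1-\gamma/4]$, choose
$$\lambda=\frac{2s\bar\varepsilon}{(1-s)\bar\eta^2},\qquad\tau=\frac{\gamma\bar\varepsilon}{4(1-s)},$$
and write $Y=e/\bar\varepsilon$ and $Z=\|w\|^2/\bar\eta^2$. In the stationary case,
$$(1-s)Y+sZ\le1+\gamma/4.\tag{11}$$
The test rejects if a run violates (11). We show that otherwise it finds a residual pair with $Y,Z\le1+\gamma$, in which case it accepts.

At $s=\gamma/4$, inequality (11) gives $Y\le1+\gamma$, so we are done unless $Y<Z$. Symmetrically, at $s=1-\gamma/4$ we are done unless $Y>Z$. In the remaining case, bisection takes $\mathcal O(\log(1/\gamma))$ runs to find $s_1,s_2$ with $|s_1-s_2|\le\gamma^2/10$, $Y_1\le Z_1$ and $Y_2\ge Z_2$.

By (11), all four numbers $Y_i,Z_i$ lie in $[0,5/\gamma]$. Hence $(1-s_1)Y_i+s_1Z_i\le1+\gamma$ for $i=1,2$. Some convex combination of the two points $(Y_i,Z_i)$ has equal coordinates, which are then at most $1+\gamma$. By convexity, the same combination of the two residual pairs is the required pair.

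Finally, every run has $\lambda M^2/\tau\le8M^2/(\gamma\bar\eta^2)$ and $\lambda m\le4/\gamma$. Since $\rho\le2\bar\eta$ and $\rho\le M$, the bound follows from (10). ∎

**Proof of the lower bounds in Proposition 2.1.** We adapt the resisting oracle of [14]. Let $h=0$, and consider a deterministic test making at most $J$ queries $(t_j,z_j)\in\mathbb R\times\mathbb R^{2J}$. We may assume that it makes exactly $J$.

After query $j$, choose a unit vector $v_j$ orthogonal to $z_1,\dots,z_j$ and $v_1,\dots,v_{j-1}$. Set
$$\zeta(z):=\frac M2\max_{j\le J}\langle v_j,z\rangle,\qquad\bar v:=\frac M{2J}\sum_{j=1}^Jv_j,\qquad\sigma:=\|\bar v\|=\frac M{2\sqrt J}.$$
Then $\zeta(z_j)\ge0$, and the smallest maximizing index at $z_j$ is at most $j$. The oracle for $\zeta$ can therefore answer with that index, using only vectors already chosen. The least-norm element of $\partial\zeta(0)$ is $\bar v$.

a) Take $J=\lfloor M^2/(100\gamma^2\rho^2)\rfloor$, so that $5\gamma\rho\le\sigma\le2\rho$. With $t_0=\rho/(2m)$, define the convex $M$-Lipschitz functions
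$$f_\pm(t,z):=-\rho t+\max\big\{\sigma|t-t_0|+\zeta(z),\ \pm\sigma(t-t_0)\big\}.$$
The first term of the maximum is active at every query, so the two functions admit identical answers.

The maximum is sublinear in $(t-t_0,z)$. Its least-norm subgradient at $(t_0,0)$ is $g_\pm=(\pm\sigma,2\bar v)/5$. Indeed, $g_\pm=\frac35(\pm\sigma,0)+\frac25(\mp\sigma,\bar v)$, and its inner product with the gradient of each piece is at least $\|g_\pm\|^2=\sigma^2/5$.

Completing the square in $t$ now gives $\nabla\hat M^{1/m}(0)=(-\rho,0)+g_\pm$. For $f_+$, its squared norm is $\rho^2-2\rho\sigma/5+\sigma^2/5\le\rho^2$. For $f_-$, its norm exceeds $\rho+\sigma/5\ge(1+\gamma)\rho$. The test errs on one of the two functions.

b) Take $J=\lfloor M^2/(12\gamma\rho^2)\rfloor$, so that $\sigma^2\ge3\gamma\rho^2$. The $M$-Lipschitz functions $-\rho t+\max\{\zeta(z),0\}$ and $-\rho t+\zeta(z)$ admit identical answers. For any finite sublinear $f$,
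$$\sup_u\{\langle w,u\rangle-f(u)-\tfrac m2\|u\|^2\}=\frac{\operatorname{dist}(w,\partial f(0))^2}{2m}.$$
Thus the origin is $(\eta,e;m)$-regularized stationary exactly when $\operatorname{dist}(0,\partial f(0))\le\eta+\sqrt{2me}$. This distance is $\rho$ for the first function and $\sqrt{\rho^2+\sigma^2}>(1+\gamma)\rho$ for the second. Again the test errs on one of them. ∎

**Proof of Proposition 2.2.** a) Let $g\in\partial\phi(y)$ with $\|y\|\le\delta$ and $\|g\|\le\varepsilon$. Monotonicity gives $\langle\hat x^\lambda-y,\hat x^\lambda+\lambda g\rangle\le0$. Hence $\hat x^\lambda$ lies in the ball with diameter $[y,-\lambda g]$, and
$$\|\hat x^\lambda\|\le\tfrac12\big(\|y-\lambda g\|+\|y+\lambda g\|\big)\le\sqrt{\|y\|^2+\lambda^2\|g\|^2}.$$

b) Choose $E'\in(E,\varepsilon+2m\delta)$, and put $p=E'/(m+1/\lambda)$. The second function is $-E't$, for which $\hat x^\lambda=p$.

If $p\le\delta$, let the first function be $E'\max\{p-t,0\}$, which is minimized at $p$. If $p>\delta$, let it be $-E't-\frac m2(t-p)^2$. Its derivative is negative at $0$ and exceeds $-\varepsilon$ at $-\delta$, so it has absolute value at most $\varepsilon$ somewhere in $[-\delta,0]$.

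In both cases $-E'$ is a subgradient at $p$, and therefore $\hat x^\lambda=p$. ∎
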